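# Lower bounds for function stretching in the multi-local step of reduction methods for semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduction methods for semi-infinite programming need the near-global local maximizers of a lower level function $g$. Function stretching looks for them by repeatedly maximizing a transformation of $g$. We study how many global maximizations this takes when the transformation at $t$ may depend on $t$ and $g(t)$, but not on derivatives. The functions are uniformly Morse, and the index set is a box in $\mathbb R^m$ whose side is $R$ times the width of a peak. A deterministic method needs $\lfloor R/100\rfloor^m$ global maximizations in the worst case, even if there are at most two local maximizers. This is the order of a plain grid search. When values are rounded to a small precision $\eta$, a randomized method needs order $R^m/\ln(1/\eta)$ of them, for fixed $m$. Both orders are attained for locating interior maximizers, when $m$ and the Morse constant are fixed and the number of critical points is bounded. The logarithm is that of the planar Kakeya problem. With exact values, a randomized method locates the interior maximizers with high probability in $L+1$ global maximizations, where $L$ counts the local maximizers in or near the box.

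**Keywords:** semi-infinite programming; reduction method; multi-local optimization; function stretching; oracle complexity; Kakeya sets

**AMS Subject Classifications:** 90C34; 90C26; 90C60

## 1. Introduction

Sharp lower bounds are proved for the multi-local step of reduction methods for semi-infinite programming (SIP). The SIP problem is

$$\min f(x)\ \text{ subject to }\ g(x,t)\le 0\ \text{ for every } t\in T, \tag{P}$$

where $T\subset\mathbb R^m$ is a box. Applications and methods are surveyed in [7,10].

At an iterate $\bar x$, a reduction method replaces the constraints of (P) by finitely many, attached to local maximizers of $g(\bar x,\cdot)$ [2,7]. Pereira, Costa and Fernandes [14], following [15], ask for the local maximizers whose values are within $\delta^{ML}$ of the global maximum. They search for them by function stretching [13]. A global optimizer is run, the function is lowered near the point found, and the optimizer is run again. The process ends after $\mathcal K^{ML}$ consecutive runs without a new solution, with $\mathcal K^{ML}=3$ in their experiments. Tunnelling [9] and filled functions [6] also transform function values.

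The attraction of this idea is that it should cost about one global maximization per maximizer. We ask whether any transformation can achieve this, given a perfect global optimizer. Section 2 defines a class of functions with peaks of unit width on $T=[0,R]^m$. For fixed $m$, a fixed small Morse constant and a fixed bound (at least two) on the number of critical points, the worst-case number of calls to the optimizer is as follows.

| Method | Values of $g$ | Number of calls |
|---|---|---|
| deterministic | exact or finely rounded | $\Theta(R^m)$ |
| randomized | rounded to a small $\eta>0$ | $\Theta\big(1+R^m/\ln(1/\eta)\big)$ |
| randomized | exact | at most $L+1$, with high probability |

The lower bounds hold for functions with at most two local maximizers over $T$, both nondegenerate. They persist if derivatives are supplied at every point that the optimizer returns. The upper bounds concern interior maximizers and count only calls, not the work inside a call. The last one needs no bound on the number of critical points.

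Lower bounds of order $R^m$ are classical when $g$ is accessed one point at a time [11,12]; see [17] for local minimization. They hide one bump in a known function. In our model a single call finds such a bump, by maximizing the difference from the known function, so those bounds do not apply. Turan, Jäschke and Kannan [16] show that discretization methods for SIP may need exponentially many index points, which concerns the outer iteration. Deflation [5] transforms the residual of a system of equations and, applied to $\nabla g$, lies outside our model. We know of no earlier lower bound for stretching with a global optimizer.

Three tools are borrowed. The deterministic adversary is in the spirit of lower bounds for equivalence queries [1]. The randomized lower bound uses Córdoba's second moment argument for the Kakeya problem [3]. The randomized methods adapt the small Besicovitch sets of Keich [8] and Falconer's idea of sets with prescribed projections [4]. All the versions needed are proved here.

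Section 2 describes the model and Section 3 treats grid search. Section 4 contains the lower bounds and Section 5 the randomized methods. Section 6 draws the consequence for termination criteria, and Section 7 concludes. Four lemmas are proved in the Appendix.

## 2. The lower level problem and the stretching oracle

We fix $\bar x$ and write $g(t)$ for $g(\bar x,t)$. Let $T=[0,R]^m$ with $R\ge100$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\sigma_{\min}$ the smallest singular value.

**Assumption 2.1.** *For a given $\nu\in(0,1]$, the function $g\in C^2(\mathbb R^m)$ satisfies $g(0)=0$ and, for all $t,t'$,*

$$\|\nabla g(t)\|\le1,\qquad \|\nabla^2g(t)\|\le1,\qquad \|\nabla^2g(t)-\nabla^2g(t')\|\le\|t-t'\|,$$

$$\|\nabla g(t)\|+\sigma_{\min}(\nabla^2g(t))\ge\nu. \tag{1}$$

We call this class $\mathcal G_\nu$. Condition (1) is a quantitative form of the nondegeneracy used in reduction theory. Let $J$ be the number of critical points of $g$ within distance 1 of $T$, and $L$ the number of local maximizers among them. The task is the following.

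> **(ML)** Return a finite list $Y$ such that every local maximizer of $g:\mathbb R^m\to\mathbb R$ lying in $T$ is within $\nu/8$ of a point of $Y$, and every point of $Y$ is within $\nu/8$ of a local maximizer of $g$.

The task omits maximizers created by the boundary of $T$. Our lower bounds also apply when these are required. The threshold $\delta^{ML}$ is omitted as well: the function $t\mapsto\delta^{ML}g(Rt)/(R\sqrt m)$ on $[0,1]^m$ has all its values within $\delta^{ML}$ of its maximum. So the lower bounds apply, after this scaling, to any $\delta^{ML}>0$.

For a precision $\eta>0$ put $g_\eta(t)=\eta\lfloor g(t)/\eta\rfloor$, and let $g_0=g$.

**Definition 2.2.** A *call* consists of a finite, nonempty, ordered set $S\subset\mathbb R^m$ and a Borel function $\Phi:S\times\mathbb R\to\mathbb R$, such that each $\Phi(t,\cdot)$ attains its supremum on every compact interval. The oracle returns the first point $t\in S$ that maximizes $\Phi(t,g_\eta(t))$, together with $g_\eta(t)$.

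A *method* chooses each call from the earlier answers, and from random numbers if it is randomized. All other computation is free.

The condition on $\Phi$ holds if it is upper semicontinuous in the value or has finite range. Any bounded Borel transformation meets it after rounding to an arbitrarily fine grid. The size of $S$ is unrestricted, so one call maximizes a continuous transformation of $g$ over $T$ to any tolerance. Earlier solutions and their values may enter $\Phi$, as they do in function stretching. A call with $|S|=1$ is a function evaluation.

The *enhanced oracle* also reports the exact restriction of $g$ to the unit ball about the returned point. The lower bounds are proved for the enhanced oracle, and the upper bounds use only Definition 2.2.

## 3. The multi-local procedure on a grid

**Lemma 3.1.** *Let $g\in\mathcal G_\nu$. Distinct critical points are at least $2\nu$ apart. If $\|\nabla g(z)\|\le\nu^2/25$, there is a critical point within $\nu/8$ of $z$ whose Hessian has the same inertia as $\nabla^2g(z)$.*

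The proof is in the Appendix.

Put $\rho=\nu^2/(100\sqrt m)$. Fix a regular grid $Z\subset T$ such that every point of $T$ is within $\rho$ of $Z$. We may assume that $|Z|\le CR^m$ and that each unit ball contains at most $C$ grid points, where $C=C(m,\nu)$. Call $z\in Z$

- *required* if $\|\nabla g(z)\|\le\rho$ and $\nabla^2g(z)\preceq-(\nu/2)I$;
- *admissible* if $\|\nabla g(z)\|\le\nu^2/25$ and $\nabla^2g(z)\prec0$.

At a local maximizer, (1) gives $\nabla^2g\preceq-\nu I$. Hence every local maximizer in $T$ is within $\rho$ of a required point. By Lemma 3.1, every admissible point is within $\nu/8$ of a local maximizer. Thus any list of admissible points that contains all the required points solves (ML).

Suppose $\eta\le\eta_1(m,\nu)$, with $\eta_1$ small enough. Finite differences with a fixed small step then estimate $\nabla g(z)$ and $\nabla^2g(z)$ to within $\rho$ from $O(m^2)$ evaluations. The *local check* accepts $z$ if the estimated gradient has norm at most $2\rho$ and the estimated Hessian is $\preceq-(\nu/4)I$. It accepts every required point and only admissible points. Applying it to all of $Z$ proves the following.

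**Theorem 3.2.** *If $0\le\eta\le\eta_1(m,\nu)$, a deterministic method solves (ML) on $\mathcal G_\nu$ with at most $C(m,\nu)R^m$ function evaluations.*

## 4. Lower bounds for function stretching

### 4.1. Decoys and peaks

Let $e=(1,\dots,1)/\sqrt m$ and $N=\lfloor R/100\rfloor^m$. The box contains $N$ disjoint open balls $C_i$ of radius 50, with centres $c_i$. We call them *cells*.

Fix a smooth radial function $\chi$, with a profile independent of $m$, such that

$$0\le\chi\le1,\qquad \chi(t)=1\ \ (\|t\|\le2),\qquad \chi(t)=0\ \ (\|t\|\ge49),\qquad \|\nabla\chi\|\le1/40.$$

For $|a|\le3$ and $\|p\|\le1/20$ define

$$d_{a,p}(t)=(a+p^Tt)\chi(t),\qquad \psi(t)=\max\{0,1-\|t\|^2\}^4.$$

The function $\psi$ takes values in $[0,1]$ and is 2-Lipschitz. A *decoy function* has the form

$$g(t)=s\Big(e^Tt+\sum_{i=1}^N d_{a_i,p_i}(t-c_i)\Big), \tag{2}$$

with the constant $s$ of the next lemma. A *peak function* is a decoy function plus $s\psi(t-c_i)$ for one index $i$.

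**Lemma 4.1.** *There are absolute constants $s\in(0,1/2]$ and $\nu_0>0$ such that all decoy and peak functions belong to $\mathcal G_{\nu_0}$. A decoy function has no critical point. A peak function has exactly two, and exactly one of them is a local maximizer, lying in $C_i$. For both kinds, the only local maximizer over $T$ on the boundary of $T$ is the vertex $(R,\dots,R)$, where all multipliers are positive.*

The proof is in the Appendix.

We say that a method *separates* if it tells decoy functions from peak functions. A method that solves (ML) on $\mathcal G_\nu$ with $\nu\le\nu_0$ separates, because its list is empty exactly for decoy functions. So does a method that finds all local maximizers over $T$.

The term of (2) in cell $i$, and a peak placed there, vanish on the unit ball about any point outside $C_i$. An answer of the enhanced oracle at such a point therefore contains no values of these terms.

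### 4.2. Deterministic methods

**Theorem 4.2.** *For every $\eta\ge0$, a deterministic method that separates makes at least $N$ calls on some decoy function, even with the enhanced oracle.*

*Proof.* Rounding can be included in $\Phi$, so assume $\eta=0$. Suppose the method makes at most $N-1$ calls on every decoy function. We answer its calls using functions (2) with $p_i=0$ and $a_i\in[0,1]$. A cell is *committed* once its $a_i$ has been fixed. Initially no cell is committed.

Given a call $(S,\Phi)$, let $V(t)$ be the set of values at $t$ of the functions consistent with the commitments. It is a compact interval. Choose the first $t\in S$ that maximizes $\max_{v\in V(t)}\Phi(t,v)$, and a value $v$ attaining this maximum. If $t$ lies in an uncommitted cell, commit that cell so that $g(t)=v$. Return $t$, $v$ and the restriction of $g$ to the unit ball about $t$, which is now determined.

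The answer is correct for every function that has this restriction and satisfies $g(t')\in V(t')$ for all $t'\in S$. Later commitments only shrink the sets $V(t')$. Hence all answers agree with a single decoy function, and the method stops after at most $N-1$ calls. Some cell $C_i$ is then uncommitted.

Set $a_j=0$ in all uncommitted cells, call the resulting function $g^-$, and put $g^+=g^-+s\psi(\cdot-c_i)$. For every $t\in C_i$,

$$\psi(t-c_i)=a\,\chi(t-c_i)\quad\text{with}\quad a=\psi(t-c_i)\in[0,1].$$

So $g^+(t)\in V(t)$ at every stage. No returned point lies in $C_i$. All answers are therefore correct for both $g^-$ and $g^+$, and the method fails on one of them. ∎

### 4.3. Randomized methods

The preceding adversary matches a single value of the peak by a decoy chosen after seeing the call. Against a randomized method, the decoys must be chosen in advance. We need random decoys that imitate a random peak for every possible call.

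Let $\mathcal B=\{p:\|p\|\le1/20\}$. Define the random patterns

$$D=d_{a',p'},\quad (a',p')\text{ uniform on }[-3,3]\times\mathcal B,$$

$$P=d_{a,p}+\psi,\quad (a,p)\text{ uniform on }[-1,1]\times\mathcal B.$$

Let $A$ be a countable set of pairs $(t,I)$, where $t\in\mathbb R^m$ and $I=[v,v+h)$ is an interval of a fixed length $h$. A function $\varphi$ *hits* $A$ if $\varphi(t)\in I$ for some $(t,I)\in A$.

**Lemma 4.3.** *If $0<h\le1/4$, then for every such $A$,*

$$\Pr(P\text{ hits }A)\le\Lambda\Pr(D\text{ hits }A),\qquad \Lambda=18+1800\,m\big(1+\ln(2/h)\big).$$

The proof is in the Appendix.

**Theorem 4.4.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and suppose a randomized method identifies each decoy or peak function correctly with probability at least $2/3$. Then, even with the enhanced oracle, its expected number of calls on some decoy function is at least*

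$$\frac{cN}{m\ln(1/\eta)}.$$

*Proof.* Put $\eta_0=s/4$ and $h=\eta/s$. Let $Q$ bound the expected number of calls on all decoy functions. Let $g^-$ be the function (2) with independent copies $D_1,\dots,D_N$ of $D$ in the cells. Let $g^{+,i}$ be obtained by replacing $D_i$ with an independent copy $P_i$ of $P$. All runs below use the same random numbers.

For each $i$, define the *run without cell $i$*. In this run the oracle maximizes over $S\setminus C_i$ only, and the run stops if that set is empty. It depends on neither $D_i$ nor $P_i$.

Record every pair $(t,v)\in(S\cap C_i)\times\eta\mathbb Z$ that would have beaten the answer to some call of this run, taking the order on $S$ into account. If $S\setminus C_i$ is empty, record all pairs. For a recorded pair, the equation $g_\eta(t)=v$ says that the pattern in cell $i$, evaluated at $t-c_i$, lies in a specified interval of length $h$. The recorded pairs thus define a set $A_i$ as in Lemma 4.3, independent of $D_i$ and $P_i$.

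If the pattern in cell $i$ does not hit $A_i$, the true run coincides with the run without cell $i$. If it hits $A_i$, the two runs coincide up to the first call at which a recorded pair is realized. At that call the true run returns a point of $C_i$.

Put $x_i=\Pr(D_i\text{ hits }A_i)$. Each call returns a point of at most one cell, so

$$\sum_{i=1}^Nx_i\le\mathbb E\big[\text{number of cells returned in the run on }g^-\big]\le Q.$$

Choose $i$ with $x_i\le Q/N$. Lemma 4.3, applied conditionally on $A_i$, gives $\Pr(P_i\text{ hits }A_i)\le\Lambda x_i$. The runs on $g^-$ and $g^{+,i}$ therefore differ with probability at most $(1+\Lambda)Q/N$.

Both runs are correct with probability at least $1/3$, and in that event their outputs differ. Hence $Q\ge N/(3(1+\Lambda))$. Since $2/h\le1/\eta$, the result follows. ∎

## 5. Randomized stretching procedures

We now show that the logarithm in Theorem 4.4 is necessary. A *test* is a finite set of pairs $(t,B)$, where $B\subset\mathbb R$ is closed. It *fires* if $g_\eta(t)\in B$ for one of its pairs.

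One call handles any finite collection of tests. Let $\Phi(t,v)=1$ if $v\in B$ for some pair $(t,B)$ in the collection, and let $\Phi(t,v)=0$ otherwise. The answer identifies a test that fires or shows that none does. Our aim is a test that detects a small gradient, although each of its pairs inspects only one value.

### 5.1. A test for the slope

Let $b\ge4$ be even and put

$$n=(2m+1)b,\qquad \lambda=\tfrac12(1+2/b),\qquad \ell=2\lambda^n.$$

Define a walk $u_0,\dots,u_n$ in $\mathbb R^m$ starting at $u_0=0$. With steps of length $1/b$, it goes out to distance $1/2$ and back along each of the $2m$ coordinate half-axes. This takes $2mb$ steps, after which it stays at the origin. For $\xi\in\{0,1\}^n$ put

$$\tau_\xi=\sum_{k=0}^{n-1}\xi_k\lambda^ku_k,\qquad v_\xi=\sum_{k=0}^{n-1}\xi_k\lambda^k.$$

Since $\lambda\le3/4$, we have $\|\tau_\xi\|\le2$.

**Lemma 5.1.** *Let $p\in\mathbb R^m$.*

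*(i) If $\|p\|_\infty\le1$, the intervals $v_\xi-p^T\tau_\xi+[0,\ell]$ cover $[0,1]$.*

*(ii) If $\|p\|_\infty\ge2$, the union of the intervals $v_\xi-p^T\tau_\xi+[-\ell,2\ell]$ has measure at most $22e^{4m}\|p\|_\infty/b$.*

The proof is in the Appendix. In this lemma and the bounds derived from it, $e^{4m}$ means $\exp(4m)$.

Given $z,q\in\mathbb R^m$ and $r>0$, let $\omega=r^2\ell/8$ and draw $\theta$ uniformly from $[0,1)$. Define

$$t_\xi=z+\frac\omega r\tau_\xi,\qquad B_\xi=\omega\Big(\theta+v_\xi+\frac{q^T\tau_\xi}{r}+\Big[-\frac\ell2,\frac{3\ell}2\Big]+\mathbb Z\Big). \tag{3}$$

Note that $\|t_\xi-z\|\le r\ell/4\le r/2$.

**Lemma 5.2.** *Let $\varphi:\mathbb R^m\to\mathbb R$ have a 1-Lipschitz gradient.*

*(i) If $\|\nabla\varphi(z)-q\|_\infty\le r$, then for every $\theta$ there is $\xi$ such that $B_\xi$ contains all numbers within $\omega\ell/4$ of $\varphi(t_\xi)$.*

*(ii) If $\|\nabla\varphi(z)-q\|_\infty\ge2r$, then*

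$$\Pr\Big(\operatorname{dist}(\varphi(t_\xi),B_\xi)\le\frac{\omega\ell}4\ \text{ for some }\xi\Big)\le\frac{22e^{4m}\|\nabla\varphi(z)-q\|_\infty}{rb}.$$

*Proof.* Put $p=(\nabla\varphi(z)-q)/r$ and $a=\varphi(z)/\omega-\theta$. By Taylor's formula,

$$\frac{\varphi(t_\xi)}\omega-\theta-v_\xi-\frac{q^T\tau_\xi}r=a-(v_\xi-p^T\tau_\xi)+\epsilon_\xi,\qquad |\epsilon_\xi|\le\frac{2\omega}{r^2}=\frac\ell4.$$

In case (i), Lemma 5.1(i) gives $\xi$ with $a-(v_\xi-p^T\tau_\xi)\in[0,\ell]+\mathbb Z$, which proves the claim. The event in (ii) implies $a-(v_\xi-p^T\tau_\xi)\in[-\ell,2\ell]+\mathbb Z$ for some $\xi$. Since $a$ is uniform modulo 1, Lemma 5.1(ii) bounds its probability. ∎

### 5.2. Rounded values

**Algorithm 5.1** (Randomized stretching with precision $\eta$)

1. Let $b$ be the largest even integer with $\eta\le\rho^24^{-(2m+1)b}/8$.
2. Attach to each $z\in Z$ the test (3) with $q=0$ and $r=\rho$. Set $Y=\emptyset$.
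3. Make one call for the tests of all remaining grid points. If none fires, return $Y$.
4. Take a point $z$ whose test fired and apply the local check. Add $z$ to $Y$ if it is accepted.
5. Remove $z$. Return $Y$ if no grid point remains; otherwise go to Step 3.

**Theorem 5.3.** *Let $g\in\mathcal G_\nu$ and $0<\eta\le\eta_2(m,\nu)$, with $\eta_2$ small enough. Algorithm 5.1 always solves (ML). Its expected number of calls, including evaluations, is at most*

$$C(m,\nu)\Big(1+J+\frac{R^m}{\ln(1/\eta)}\Big).$$

*Proof.* Take $\eta_2\le\eta_1$ so small that $b\ge4$ and $b\ge c(m,\nu)\ln(1/\eta)$. As $\ell\ge2^{1-n}$, Step 1 gives

$$\eta\le\rho^2\ell^2/32=\omega\ell/4.$$

By Lemma 5.2(i), the test of every required point fires despite the rounding. Thus $Y$ contains all required points and only admissible ones, and it solves (ML).

The number of calls is at most $1+O(m^2)$ times the number of tests that fire, plus one. If $\|\nabla g(z)\|_\infty<2\rho$, then $\|\nabla g(z)\|\le\nu^2/50$. By Lemma 3.1, such a point $z$ is within $\nu/8$ of a critical point, so there are at most $C(m,\nu)J$ of them. Every other test fires with probability at most $22e^{4m}/(\rho b)$, by Lemma 5.2(ii). Summing over $Z$ completes the proof. ∎

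Combining the preceding results gives the first two rows of the table in Section 1.

**Corollary 5.4.** *Fix $m$, $\nu\le\nu_0$ and $J_0\ge2$. Consider (ML) for functions in $\mathcal G_\nu$ with $J\le J_0$, where $R\ge100$ and $\eta$ is below a constant depending on $m$ and $\nu$. The optimal worst-case number of calls of a deterministic method is $\Theta(R^m)$. For $\eta>0$, the optimal worst-case expected number of calls of a randomized method with success probability $2/3$ is*

$$\Theta\big(1+R^m/\ln(1/\eta)\big).$$

*Proof.* Use Theorems 3.2, 4.2, 4.4 and 5.3. The constant term in the lower bound holds because a method that separates must make a call with probability at least $1/3$. ∎

### 5.3. Exact values

Let now $\eta=0$. Iterating the slope test detects second derivatives too, which removes the cost of critical points that are not maximizers. Put

$$y^0=g,\qquad y^1=\nabla g,\qquad y^{1+i}=\nabla(\partial_ig)\quad(i=1,\dots,m),$$

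and $F_j=(y^0,\dots,y^j)$. Every coordinate of $F_j$ is 1-Lipschitz. For $j\ge1$, we have $y^j=\nabla\varphi$ for a coordinate $\varphi$ of $F_{j-1}$. This $\varphi$ has a 1-Lipschitz gradient of norm at most 1.

**Lemma 5.5.** *Let $0\le j\le m+1$, $z\in\mathbb R^m$ and $d,\varepsilon>0$, and let $K$ be a compact subset of the target space of $F_j$. There is a random test, with law independent of $g$, such that for every $g\in\mathcal G_\nu$:*

*(i) it always fires if $F_j(z)\in K$;*

*(ii) it fires with probability at most $\varepsilon$ if $\operatorname{dist}_\infty(F_j(z),K)>d$.*

*Proof.* We use induction on $j$. For $j=0$ take the single pair $(z,K)$.

Let $j\ge1$ and $r=d/4$. Tile the target space by closed cubes of side $2r$, and keep the finitely many that meet $K$. If $\operatorname{dist}_\infty(F_j(z),K)>d$, then $F_j(z)$ is more than $3r$ from each of their centres in the maximum norm.

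We take the union of one test per cube. It therefore suffices, for a centre $(y,q)$ and any $\varepsilon'>0$, to construct a test with two properties. It must always fire if

$$\|F_{j-1}(z)-y\|_\infty\le r\quad\text{and}\quad\|\nabla\varphi(z)-q\|_\infty\le r, \tag{4}$$

and it must fire with probability at most $\varepsilon'$ if either norm exceeds $3r$.

Use (3) with $b$ so large that $22e^{4m}(1+\|q\|_\infty)/(rb)\le\varepsilon'/2$. Given $\theta$, define the compact sets

$$K_\xi=\{y':\ \|y'-y\|_\infty\le2r\ \text{ and the $\varphi$-coordinate of $y'$ lies in }B_\xi\}.$$

For each nonempty $K_\xi$, apply the induction hypothesis at $t_\xi$ with distance $d'=\min\{r/2,\omega\ell/4\}$ and probability $\varepsilon'/2^{n+1}$. Take the union of these tests.

If (4) holds, then $\|F_{j-1}(t_\xi)-y\|_\infty\le3r/2$ for all $\xi$. Lemma 5.2(i) gives $F_{j-1}(t_\xi)\in K_\xi$ for some $\xi$, so the test fires.

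If the first norm in (4) exceeds $3r$, then $F_{j-1}(t_\xi)$ is more than $r/2\ge d'$ from $K_\xi$ for every $\xi$. If the second norm exceeds $3r$, Lemma 5.2(ii) shows that all these distances exceed $d'$, except on an event of probability $\varepsilon'/2$. In either case the $2^n$ subtests contribute at most a further $\varepsilon'/2$. ∎

**Theorem 5.6.** *Let $\eta=0$ and $\varepsilon>0$. There is a randomized method which, for every $g\in\mathcal G_\nu$, with probability at least $1-\varepsilon$ solves (ML) in at most $L+1$ calls.*

*Proof.* Let $K$ be the set of triples (value, gradient, Hessian) with

$$|\text{value}|\le R\sqrt m,\qquad \|\text{gradient}\|\le\rho,\qquad -I\preceq\text{Hessian}\preceq-(\nu/2)I.$$

Every required point $z$ has $F_{m+1}(z)\in K$. Every $z\in Z$ with $\operatorname{dist}_\infty(F_{m+1}(z),K)\le\rho/m$ is admissible.

Attach to each $z\in Z$ the test of Lemma 5.5, with distance $\rho/m$ and probability $\varepsilon/|Z|$. All required points fire. With probability at least $1-\varepsilon$ only admissible points fire, and we assume this event.

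Make one call for all remaining tests. If the test of $z$ fires, add $z$ to the list, delete all grid points within $\nu/2$ of $z$, and repeat. Stop when no remaining test fires.

Each firing point is within $\nu/8$ of a local maximizer, and the maximizers are at least $2\nu$ apart. A deletion therefore removes all firing points attached to one maximizer and none attached to another. So each maximizer contributes at most one listed point, and each maximizer in $T$ contributes one. There are at most $L$ successful calls and one final call. ∎

## 6. Termination criteria

The lower bounds restrict the stopping rule of a stretching procedure, whatever transformation it uses.

**Corollary 6.1.** *Let $\nu\le\nu_0$. Consider a method that records only true local maximizers over $T$, each at most once, and stops after $\mathcal K$ consecutive calls that record nothing.*

*(i) If it is deterministic and finds all local maximizers over $T$ for every $g\in\mathcal G_\nu$, then $\mathcal K\ge\frac12\lfloor R/100\rfloor^m$.*

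*(ii) If it is randomized, $0<\eta\le\eta_0$, and it finds them with probability at least $2/3$ for every $g\in\mathcal G_\nu$, then*

$$\mathcal K\ge\frac{c\lfloor R/100\rfloor^m}{2m\ln(1/\eta)}.$$

*Proof.* A decoy function has one local maximizer over $T$, so the method makes at most $2\mathcal K$ calls on it. Apply Theorems 4.2 and 4.4. ∎

Suppose that each annealing run in the procedure of [14,15] is replaced by a perfect global optimizer. By Corollary 6.1(i), no constant value of $\mathcal K^{ML}$ makes the resulting procedure complete, and no other deterministic stretching formula can repair this. The actual annealing procedure also falls within the model, with each function evaluation counted as one call.

## 7. Conclusions

For deterministic transformations of function values, a perfect global optimizer does not improve the worst-case order of the multi-local step over grid search. For fixed dimension and a bounded number of critical points, randomization gains exactly the order of the number of bits of precision. One call per maximizer is attainable with exact values, but Theorem 4.4 shows that a bounded number of calls requires order $R^m$ bits. The methods of Section 5 establish sharpness and are not proposed for practical use.

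The obstruction disappears if the transformation may use $\nabla g$ and $\nabla^2g$, since one call can then search directly for a required point. It also does not affect SIP methods that need only a global maximizer of the lower level problem. At finite precision, we have not determined whether $J$ in Theorem 5.3 can be replaced by $L$.

## Appendix

### Proof of Lemma 3.1

If $t\ne t'$ are critical points, Taylor's formula and (1) give

$$\nu\|t'-t\|\le\|\nabla^2g(t)(t'-t)\|\le\tfrac12\|t'-t\|^2.$$

This proves the first claim.

For the second, let $H=\nabla^2g(z)$. By (1), $\sigma_{\min}(H)\ge24\nu/25$. On the closed ball of radius $\nu/8$ about $z$, the map $t\mapsto t-H^{-1}\nabla g(t)$ has Lipschitz constant at most $25/192$. It moves $z$ by at most $\nu/24$. It is therefore a contraction of that ball into itself, and its fixed point is critical. The Hessian there differs from $H$ by at most $\nu/8<\sigma_{\min}(H)$, so it has the same inertia. ∎

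### Proof of Lemma 4.1

The functions $\chi$ and $\psi$ are fixed $C^3$ functions of $\|t\|^2$ with bounded support. The derivatives of $d_{a,p}$ and $\psi$ up to order three are therefore bounded in operator norm by absolute constants. Terms in different cells have disjoint supports. A small absolute $s$ then gives the three derivative bounds of Assumption 2.1. Also $g(0)=0$.

Put $G=g/s$. We have

$$\|\nabla d_{a,p}\|\le\frac1{20}+\frac{3+49/20}{40}<\frac14.$$

Thus $\|\nabla G\|\ge3/4$ everywhere for a decoy function, and outside the unit ball about $c_i$ for a peak function.

Inside that ball, move $c_i$ to the origin and put $r=\|t\|$ and $w=e+p_i$. Then $\|w\|\in[0.95,1.05]$ and

$$\nabla G(t)=w-8(1-r^2)^3t.$$

The radial eigenvalue of $\nabla^2G$ is $8(1-r^2)^2(7r^2-1)$, and the other eigenvalues equal $-8(1-r^2)^3$.

The function $\gamma(r)=8r(1-r^2)^3$ increases from 0 to a maximum in $(1.9,2)$ at $r=1/\sqrt7$, and then decreases to 0. So there are exactly two critical points, $t=rw/\|w\|$ with $\gamma(r)=\|w\|$. At the one with $r<1/\sqrt7$ the Hessian is negative definite. At the other it has a positive eigenvalue.

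In this ball, $\|\nabla G\|+\sigma_{\min}(\nabla^2G)$ is at least

$$\big|\,\|w\|-\gamma(r)\big|+8(1-r^2)^2\min\{|7r^2-1|,\ 1-r^2\}.$$

This is a continuous positive function of $(r,\|w\|)$ on $[0,1]\times[0.95,1.05]$, and it does not involve $m$. Its minimum gives (1) with an absolute $\nu_0$.

Finally, $g(t)=se^Tt$ near the boundary of $T$. All components of $e$ are positive, which proves the statement about the vertex. ∎

### Proof of Lemma 4.3

Split $A$ into $A_{\rm out}$, with $\|t\|\ge1$, and $A_{\rm in}$, with $\|t\|<1$. On the first part $\psi$ vanishes. The density of $(a,p)$ is at most three times that of $(a',p')$, so

$$\Pr(P\text{ hits }A_{\rm out})\le3\Pr(D\text{ hits }A). \tag{5}$$

Now fix $p$. To each pair $(t,[v,v+h))\in A_{\rm in}$ associate $\alpha=v-p^Tt-\psi(t)$. The pattern $P$ hits this pair exactly when $a\in[\alpha,\alpha+h)$, so only values $\alpha\in[-1-h,1]$ matter.

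Choose among them a maximal family $\alpha_1<\dots<\alpha_M$ with gaps at least $2h$, and let $(t_j,v_j)$ be the corresponding data. Then $M\le2/h$. Every relevant $\alpha$ is within $2h$ of some $\alpha_j$, so

$$\Pr(P\text{ hits }A_{\rm in}\mid p)\le\frac{5hM}2. \tag{6}$$

We may assume $M\ge1$. Let $E_j$ be the event $a'+p'^Tt_j\in[v_j,v_j+h)$. It implies that $D$ hits $A$. Since $v_j\in[-1.3,2.05]$, the values of $a'$ that realize $E_j$ lie in $[-3,3]$ for every $p'$. Hence

$$\Pr(E_j\mid p')=h/6.$$

For $j\ne k$, the event $E_j\cap E_k$ requires

$$\big|p'^T(t_j-t_k)-(v_j-v_k)\big|\le h. \tag{7}$$

If (7) holds for some $p'\in\mathcal B$, the Lipschitz bound on $\psi$ gives

$$2h|j-k|\le|\alpha_j-\alpha_k|\le h+2.1\|t_j-t_k\|.$$

Thus $\|t_j-t_k\|\ge h|j-k|/3$.

For a unit vector $u$, the density of $p'^Tu$ is at most $10m$. Indeed, if $V_m$ is the volume of the unit ball in $\mathbb R^m$, an inscribed double cone gives $V_{m-1}/V_m\le m/2$, and $\mathcal B$ has radius $1/20$. Condition (7) therefore has probability at most $60m/|j-k|$, and

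$$\Pr(E_j\cap E_k)\le\frac h6\cdot\frac{60m}{|j-k|}.$$

Let $X$ count the events $E_j$ that occur. Then

$$\mathbb EX=\frac{Mh}6,\qquad \mathbb EX^2\le\frac{Mh}6\big(1+120m(1+\ln M)\big).$$

By the Cauchy–Schwarz inequality,

$$\Pr(D\text{ hits }A)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{Mh/6}{1+120m(1+\ln(2/h))}.$$

Combining this with (6) gives

$$\Pr(P\text{ hits }A_{\rm in}\mid p)\le\big(15+1800m(1+\ln(2/h))\big)\Pr(D\text{ hits }A).$$

Average over $p$ and add (5). ∎

### Proof of Lemma 5.1

Put $w_k=\lambda^k(1-p^Tu_k)$, so that $v_\xi-p^T\tau_\xi=\sum_{k<n}\xi_kw_k$. We have $w_0=1$ and $\ell=2w_n$.

(i) Each $u_k$ lies on a coordinate axis, so $1-p^Tu_k\ge1/2$. Consecutive values differ by at most $1/b$. Hence

$$1-p^Tu_k\le(1+2/b)(1-p^Tu_{k+1}),$$

that is, $0<w_k\le2w_{k+1}$.

Let $U_k$ be the union over $\xi$ of the intervals $\sum_{k\le j<n}\xi_jw_j+[0,\ell]$. We claim that $U_k=[0,s_k]$ with $s_k\ge2w_k$. This holds for $k=n$. If it holds for $k+1$, then $s_{k+1}\ge w_k$, and

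$$U_k=U_{k+1}\cup(w_k+U_{k+1})=[0,s_{k+1}+w_k],$$

where $s_{k+1}+w_k\ge2w_k$. By downward induction, $U_0\supseteq[0,2]$.

(ii) Put $\mu=\|p\|_\infty$. The sequence $1-p^Tu_k$ starts at 1 and changes by at most $\mu/b$ per step. It reaches $1-\mu/2\le0$ within the first $2mb$ steps. So there is $k\le2mb$ with $|1-p^Tu_k|\le\mu/b$. For $j\ge k$ it follows that

$$|w_j|\le\lambda^j(j-k+1)\mu/b.$$

Fix $\xi_0,\dots,\xi_{k-1}$. All the corresponding intervals lie in one interval of length at most

$$\sum_{j=k}^{n-1}|w_j|+3\ell\le\lambda^k\Big(\frac{\mu}{b(1-\lambda)^2}+6\lambda^b\Big)\le\lambda^k\,\frac{22\mu}b.$$

Here we used $n-k\ge b$, $\lambda\le3/4$, $(3/4)^b\le2/b$ and $\mu\ge2$. There are $2^k$ choices of the fixed digits, and

$$(2\lambda)^k\le(1+2/b)^{2mb}\le e^{4m}.$$

This proves the bound. ∎
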